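\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{When Alertness Restores the Epidemic Threshold\\ of a Sparse Random Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Susceptible-Alert-Infected-Susceptible (SAIS) model of Sahneh and Scoglio, contact with an infected neighbor can make a healthy individual cautious. We let this caution grow with every further contact, according to an arbitrary profile, and analyze the exact Markov process. The network is a supercritical configuration model whose i.i.d.\ degrees have a moment of order greater than one. Let $Q$ be the number of contacts needed to reinfect an individual, and let $\xi$ be the excess degree of a neighbor. When $Q$ has a regular tail of index greater than one, possibly infinite, we show that a comparison of the two tails decides the outcome. If $\Pr[\xi\ge k]\le\Pr[Q>k^{1+\zeta}]$ for some $\zeta>0$ and all large $k$, then the epidemic dies in polynomial time at small contact rates. If instead $\Pr[\xi\ge k]\ge\Pr[Q>k^{1-\zeta}]$, then at every contact rate, starting from full infection, a positive fraction of the population is infected for an exponentially long time. For two families we close the remaining gap. If the risk per contact decays like $n^{-\gamma}$ with $0\le\gamma<1$, a stretched exponential moment of the degree is necessary and sufficient for a positive threshold. If $\Pr[Q>k]\asymp k^{-\alpha}$ with $\alpha>1$ and $\Pr[\xi\ge k]\asymp k^{-\alpha+\varphi(k)}$ with $\varphi\ge0$ nonincreasing, the exact condition is $\sum_k\varphi(k)/(k\log k)<\infty$.
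\end{abstract}

\section{Introduction}

A basic question about behavioral response is whether precautions taken by individuals, on the basis of what they see around them, can stop an epidemic \cite{FSJ}. The question is hardest on networks with hubs. For the SIS model, mean-field theory predicts that the epidemic threshold can vanish on scale-free networks \cite{PV}. Chatterjee and Durrett \cite{CD} proved that it vanishes even for power laws of finite variance. By the work of Huang and Durrett \cite{HD} and of Bhamidi, Nam, Nguyen and Sly \cite{BNNS}, the SIS threshold of a sparse random network is positive exactly when the degrees have an exponential moment.

Sahneh and Scoglio \cite{SS} added an alert state to the SIS model. In a mean-field approximation they found a second, higher threshold below which alertness ends the epidemic, and they proposed alertness as a means of control. Juher, Kiss and Salda\~na \cite{JKS} studied fading alertness on regular networks. Bagnoli, Li\`o and Sguanci \cite{BLS} examined risk perception on scale-free networks by approximation and simulation. Rigorous results exist for other mechanisms, including avoidance \cite{CSW}, isolation and vigilance \cite{CSW2}, and transmission rates that are lowered at vertices of high degree \cite{BKV}. He, Dhara and Mukherjee \cite{HDM} showed that waning immunity does not restore a threshold for any power law, because a star of stars holds the infection much longer than a single star; see also \cite{GKK,LN}.

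This paper asks how strong alertness has to be in the exact stochastic model. An individual who has escaped $n$ infectious contacts since last recovering is infected by the next one with probability $h_n$, where $h_0\ge h_1\ge\cdots$. The SAIS model is the case $h_1=h_2=\cdots$. Individuals need no knowledge of the network. There are three contributions.

1) We bound the extinction time on a general graph by an explicit recursion (Theorem~\ref{t:saw}). On random networks whose degrees have a moment of order greater than two, this gives a sufficient condition for a positive threshold under every profile (Theorem~\ref{t:mom}).

2) For regular profiles of index greater than one, the threshold is positive or zero according to whether the number of contacts needed for reinfection has a heavier or a lighter tail than the degree of a neighbor. The tails must be separated by an arbitrarily small power of the argument (Theorem~\ref{t:tail}). This one rule covers power-law, log-normal and stretched exponential networks.

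3) For $h_n\asymp n^{-\gamma}$ with $0\le\gamma<1$, and in the critical window of the power-law case, we find necessary and sufficient conditions (Theorem~\ref{t:exact}). The second condition is an integral test, and it shows that the moment condition suggested by the SIS theory is not necessary.

The process is not monotone, since an extra infection can leave an individual better protected later. Survival on a subgraph therefore says nothing directly about the whole graph, and the usual duality is unavailable. The closest works in method are \cite{BNNS} and \cite{HDM}. Our recursion reduces to the product recursion of \cite{BNNS} for the SIS model, and we follow that paper in linking local sources of infection through an embedded expander. Our sources are trees of unbounded height, which extend the two-level stars of \cite{HDM}. The use of a tree of self-avoiding paths is borrowed from spin systems \cite{W}.

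Section~\ref{s:pre} fixes the networks and recalls the SAIS model. Section~\ref{s:model} defines graded alertness. Section~\ref{s:main} contains the theorems and their proofs, and Section~\ref{s:ex} gives examples.

\section{Preliminaries and Background}\label{s:pre}

\subsection{Random Contact Networks}

Let $D$ be a nonnegative integer random variable with positive mean. Its excess degree $\xi$ and the function $\Gamma$ are defined by
\[
\Pr[\xi=k]=\frac{(k+1)\Pr[D=k+1]}{\E D},\qquad \Gamma(k)=-\log\Pr[\xi\ge k].
\]
We assume throughout that
\begin{equation}\label{e:stand}
\E D^{1+\zeta}<\infty\ \text{ for some }\zeta>0,\qquad 1<\E\xi\le\infty .
\end{equation}
The second condition is the usual one for a giant component. The configuration model $G_N$ has $N$ vertices, with independent numbers $D_1,\dots,D_N$ of half-edges distributed as $D$. The half-edges are paired uniformly, one being discarded if their number is odd. Loops are then deleted and parallel edges are merged. We may reveal the pairing one half-edge at a time, in any adaptive order.

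We write w.h.p.\ for ``with probability tending to one as $N\to\infty$'', and $f\asymp g$ if $f/g$ is eventually bounded above and away from zero. The constant $C$ may change from line to line.

\subsection{The SAIS Model}

Take the curing rate as the unit. In \cite{SS}, each infected neighbor infects a susceptible individual at rate $\beta_0$, alerts it at rate $\kappa$, and infects an alert individual at rate $\beta_a<\beta_0$. Cured individuals are susceptible. On a graph of spectral radius $\rho$, the two mean-field thresholds are $\beta_0\rho=1$ and $\beta_{eq}\rho=1$, where $\beta_{eq}=\beta_a(\beta_0+\kappa)/(\beta_a+\kappa)$.

\section{Model Development}\label{s:model}

A \emph{profile} is a sequence $1>h_0\ge h_1\ge\cdots\ge0$. Each vertex is either infected, or healthy with an alert level $n\ge0$. An infected vertex recovers to level $0$ at rate $1$, and contacts each neighbor at rate $\lambda$. A contact infects a healthy vertex of level $n$ with probability $h_n$, and otherwise raises its level to $n+1$. We write $\eta_v$ for the indicator that $v$ is infected and $T$ for the extinction time.

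Let $Q\in\{1,2,\dots,\infty\}$ be the number of contacts needed to infect a vertex of level $0$. Put
\[
\bar F(n)=\Pr[Q>n]=\prod_{i<n}(1-h_i),\qquad \Lambda(n)=-\log\bar F(n),\qquad\psi=e^{\Lambda}.
\]
We interpolate $\Lambda$ linearly, so that it is concave and nondecreasing with $\Lambda(0)=0$. The profile is \emph{regular of index} $\alpha\in[0,\infty]$ if $\Lambda(n)/\log n\to\alpha$ and, in the case $\alpha=\infty$, this ratio is eventually nondecreasing.

\begin{remark}
The SAIS model has $\lambda=\beta_0+\kappa$, $h_0=\beta_0/\lambda$, and $h_n=\beta_a/\lambda$ for $n\ge1$. Then $\beta_{eq}=\lambda/\E Q$. Thus the second mean-field threshold depends only on the mean of $Q$.
\end{remark}

There is an equivalent description in the spirit of Sellke \cite{Se}. On recovery, $v$ draws a \emph{resistance} $R_v$ distributed as $Q$. Each contact lowers a positive $R_v$ by one, and $v$ is infected exactly when $R_v=0$. A vertex that starts at level $n$ draws $Q-n$ conditioned on $Q>n$.

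We call $\lambda$ \emph{subcritical} if there is $C$ such that w.h.p.\ $G_N$ satisfies $\E[T\mid G_N]\le N^C$ for every initial state. We call $\lambda$ \emph{endemic} if there is $c>0$ such that w.h.p., starting with all vertices infected, at least $cN$ vertices are infected at every time in $[0,e^{cN}]$. With the profile fixed, the threshold is \emph{positive} if all small $\lambda$ are subcritical. It \emph{vanishes} if all $\lambda>0$ are endemic.

\section{Behavioral Study of the Graded Alertness Model}\label{s:main}

The first two subsections concern die-out, and the next two concern persistence. The last one combines them.

\subsection{Die-Out on a General Graph}

A sufficiently strong response works on every network.

\begin{proposition}\label{p:inf}
On a graph with $N$ vertices and maximum degree $\Delta$, if $\E\min(Q,x)\ge\lambda\Delta+1$, then $\E T\le Nx$. In particular, every $\lambda$ is subcritical for a regular profile of index $\alpha<1$.
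\end{proposition}

\begin{proof}
The sum $\sum_v\min(R_v,x)$ lies in $[0,Nx]$. A recovery raises it by $\E\min(Q,x)$ on average, and a contact lowers it by at most one. Its drift is therefore at least $\sum_v\eta_v$, which is at least one before $T$. For the last claim use $\E\min(Q,x)\ge x\Pr[Q>x]=x^{1-\alpha+o(1)}$ and $\Delta\le N$.
\end{proof}

For general profiles, let $Y_m$ denote a geometric variable on $\{0,1,\dots\}$ with mean $m$. Using independent variables, define
\[
\Phi(m_1,\dots,m_k)=1\big/\,\E\bar F(Y_{m_1}+\dots+Y_{m_k})\ \ge1 .
\]
This function is nondecreasing in each argument. Adding an argument $m$ multiplies it by a factor in $[1,1+m]$, because $\Pr[Y_m=0]=1/(1+m)$. Multiplying an argument by $t\ge1$ multiplies it by at most $t$, because $\Pr[Y_{tm}=y]\ge\Pr[Y_m=y]/t$. By concavity of $\Lambda$, we have $\bar F(y)\ge\bar F(s)(1-h_s)^{y-s}$ for all integers $s,y\ge0$. Hence
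\begin{equation}\label{e:tan}
\Phi(m_1,\dots,m_k)\le\psi(s)(1-h_s)^s\prod_{i}(1+h_sm_i).
\end{equation}

On a finite rooted tree define weights, starting from the leaves, by
\[
w(x)=\Phi\big(\lambda w(y):y\text{ a child of }x\big),\qquad \pi(x)=\frac{\lambda w(x)}{1+\lambda w(x)} .
\]
Fix $\ell\ge1$. For a vertex $v$ of a graph, let $\mathcal T_v$ be the tree of self-avoiding paths from $v$ with at most $\ell$ edges. Put $r(x)=1$ at depth $\ell$, and $r(x)=\sum_y\pi(y)r(y)$ at smaller depths, where $y$ runs over the children of $x$. Let $w_v$ and $r_v$ be the values at the root.

\begin{theorem}\label{t:saw}
For every profile, finite simple graph and initial state, if $\sum_vw_vr_v\le1/2$, then $\E T\le2\sum_vw_v$.
\end{theorem}

\begin{proof}
We use alert levels, and write $\mathcal L$ for the generator. Each node of $\mathcal T_v$ inherits the state of the last vertex of its path. Set $f_x=1$ if $x$ is infected or has depth $\ell$. Otherwise, if $x$ has level $n$, set
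\[
f_x=1-\E\,g\Big(\sum_yB_yY_y\Big),\qquad g(j)=\frac{\bar F(n+j)}{\bar F(n)} .
\]
Here $B_y$ is Bernoulli with mean $f_y$, $Y_y$ is geometric with mean $\lambda w(y)$, and all these variables are independent. We claim that
\begin{equation}\label{e:drift}
\mathcal Lf_x\le-\eta_x/w(x)+r(x)\quad\text{whenever all proper ancestors of $x$ are healthy.}
\end{equation}

We use induction from the leaves. At depth $\ell$ the claim holds because $w\ge1$. If $x$ is infected and has smaller depth, only its recovery changes $f_x$, and this lowers $f_x$ by at least $1/w(x)$. So let $x$ be healthy with depth less than $\ell$.

The function $f_x$ is multilinear in the $f_y$. With $X_y=\sum_{z\ne y}B_zY_z$, its partial derivatives are
\[
\partial_y=\E[g(X_y)-g(X_y+Y_y)]\in[0,\pi(y)] .
\]
Its mixed second derivatives are nonpositive, since $g$ is convex.

A transition at one vertex moves all the functions $f$ weakly in the same direction. An infection raises them and a recovery lowers them. An increase of level also lowers them, because $g(j)$ is nondecreasing in $n$. Consequently, for a transition at a vertex other than that of $x$,
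\[
\Delta f_x\le\sum_y\partial_y\,\Delta f_y,
\]
even if this vertex occurs in several branches.

A transition at the vertex of $x$ changes no $f_y$. Every infected neighbor of $x$ corresponds to a child $y$, since the ancestors are healthy, and this child has $f_y=1$. A contact from it changes $f_x$ on average by
\[
\E[g(X_y+Y_y)-g(X_y+Y_y+1)]=\frac{\partial_y}{\lambda w(y)},
\]
where the equality is the memoryless property of $Y_y$. Such contacts occur at rate $\lambda$. Therefore
\[
\mathcal Lf_x\le\sum_y\partial_y\big(\mathcal Lf_y+\eta_y/w(y)\big)\le\sum_y\pi(y)r(y),
\]
which proves \eqref{e:drift}.

Dynkin's formula at the root gives $\E\int_0^{t\wedge T}\eta_v\le w_v(1+r_v\E[t\wedge T])$. Sum over $v$, use $\sum_v\eta_v\ge1$ before $T$, and let $t\to\infty$.
\end{proof}

\subsection{Die-Out on Random Networks}

\begin{lemma}\label{l:gauge}
Assume $\E D^{2+\zeta}<\infty$ for some $\zeta>0$. Let $u\ge0$ be increasing, with $u(1)=1$ and $u(tx)\le t^\gamma u(x)$ for $0\le t\le1$, where $0<\gamma\le1$. Suppose there are $\varepsilon>0$ and a nondecreasing $\Theta\ge1$ with $\E\Theta(\xi)<\infty$ such that
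\begin{equation}\label{e:gauge}
\E\,u(\Phi(m_1,\dots,m_k))\le\Theta(k)
\end{equation}
for all independent $m_i\ge0$ with $\E u(m_i)\le\varepsilon$. Then the threshold is positive.
\end{lemma}

\begin{proof}
Let $\lambda\le1$ and $\ell=\lfloor c_0\log N\rfloor$, with $c_0\le1$ small. No constant below depends on $\lambda$.

\emph{Step 1: a path functional.} Let $x_0,\dots,x_n$ be a path from the root of a tree $\mathcal T$, with $n\ge0$. For $i<n$ let $g_i$ be the weight of $x_i$ after the branch of $x_{i+1}$ is deleted, and let $g_n=w(x_n)$. Let $\Pi(\mathcal T)$ be the maximum of $\prod_ig_i$ over all paths. It increases with $\lambda$ and with the tree. Since $w(x_i)\le g_i(1+\lambda w(x_{i+1}))$, telescoping gives
\begin{equation}\label{e:Pi}
w(x_0)\le\Pi(\mathcal T),\qquad\prod_{i=1}^n\pi(x_i)\le\lambda^n\Pi(\mathcal T).
\end{equation}
Attaching a tree $\mathcal S$ below one node multiplies $\Pi$ by at most $2\Pi(\mathcal S)$. Indeed, along a path that avoids $\mathcal S$, only one $g_i$ changes, by a factor at most $1+\Pi(\mathcal S)$. Along a path that enters $\mathcal S$, the product splits into one for the old tree and one for $\mathcal S$.

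\emph{Step 2: branching processes.} Condition on the degrees. W.h.p.\ $\sum_iD_i\asymp N$, and both $\sum_iD_i^{2+\zeta}$ and $\sum_{D_i\ge1}D_i\Theta(D_i-1)$ are at most $CN$. Define $\bar\xi$ by
\[
\Pr[\bar\xi\ge k]=\min\Big(1,\ 2\sum_{i:D_i>k}D_i\Big/\sum_iD_i\Big).
\]
Then $\E\bar\xi^{1+\zeta}$ and $\E\Theta(\bar\xi)$ are at most a constant $C_0$. During its first $o(N)$ pairings, a breadth-first exploration tree from a vertex $x$ is dominated by a Galton--Watson tree with offspring $\bar\xi$ and root degree $D_x$.

Take $\lambda$ with $\lambda^\gamma C_0\le\varepsilon$. By induction from the leaves, \eqref{e:gauge} gives $\E u(w)\le C_0$ at every non-root node of this tree cut at depth $\ell$. Put $\gamma'=\gamma\zeta/(1+\zeta)$. Since $u(x)\ge x^\gamma$ for $x\ge1$, an interior node of a path contributes to $\E\sum_{\rm paths}\prod_ig_i^{\gamma'}$ a factor at most
\[
\E\big[\bar\xi\,\Theta(\bar\xi)^{\zeta/(1+\zeta)}\big]\le\E\bar\xi^{1+\zeta}+\E\Theta(\bar\xi)\le2C_0 .
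\]
A last node other than the root contributes at most $C_0$, and the root at most $CN^2$. Thus $\E\,\Pi^{\gamma'}\le N^C$.

\emph{Step 3: few cycles.} The largest degree $\Delta$ is at most $CN^{1/(2+\zeta)}$. Fix $\omega\in(1/(2+\zeta),1/2)$. By Chernoff's bound, successive generation sizes satisfy $Z_{n+1}\le CZ_n+\Delta\log^2N$, except with probability $e^{-\log^2N}$. So for small $c_0$, w.h.p.\ every exploration to radius $2\ell+1$ meets at most $N^\omega$ half-edges.

Within this budget, each pairing closes a cycle with probability at most $CN^{\omega-1}$. More than $K$ pairings do so with probability at most $(CN^{2\omega-1})^{K+1}$, which is $o(1/N)$ for a suitable constant $K$. Hence w.h.p.\ the ball of radius $2\ell$ about each $v$ becomes a forest after a set $F_v$ of at most $K$ edges is removed.

For a vertex $x$ and a fixed set $F$ of at most $2K$ half-edges, explore from $x$ to depth $\ell$. Ignore edges that contain a half-edge of $F$, and stop after $N^\omega$ pairings. Step 2 applies to the resulting tree. There are polynomially many pairs $(x,F)$. By Markov's inequality, w.h.p.\ all these trees have $\Pi\le\Pi_0:=N^{C}$.

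\emph{Step 4: self-avoiding paths.} Consider a subtree of $\mathcal T_v$, consisting of a node and its descendants, in which at most $j$ edges of $F_v$ are still unused. It is obtained from a rooted subtree of one of the trees of Step 3 by at most $2K$ attachments, one for each oriented edge of $F_v$. Each attached tree is of the same kind, with $j-1$ in place of $j$. By Step 1, its functional is at most $\Pi_j:=\Pi_0(2\Pi_{j-1})^{2K}$. Therefore $\Pi(\mathcal T_v)\le N^C$.

A self-avoiding path from $v$ of length at most $\ell$ is determined by its endpoint and its list of oriented edges from $F_v$. There are thus at most $CN$ such paths. Now \eqref{e:Pi} gives $w_v\le N^C$ and $r_v\le\lambda^\ell N^C$ for all $v$. For small $\lambda$, Theorem~\ref{t:saw} applies.
\end{proof}

\begin{theorem}\label{t:mom}
For every profile, if $\E D^{2+\zeta}<\infty$ and $\E\psi(\varepsilon\xi)<\infty$ for some $\zeta,\varepsilon>0$, then the threshold is positive.
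\end{theorem}

\begin{proof}
Use Lemma~\ref{l:gauge} with $u(x)=x$. With $s=\lceil\varepsilon k\rceil$, inequality \eqref{e:tan} gives $\E\Phi\le\psi(s)(1-h_s)^se^{\varepsilon kh_s}\le\psi(s)\le\psi(1)\psi(\varepsilon k)$.
\end{proof}

\subsection{Local Reservoirs of Infection}

In this subsection and the next, all vertices are initially infected, and we assume that for some $\alpha_0>1$,
\begin{equation}\label{e:M}
\psi(x)\ge x^{\alpha_0}\quad\text{for all large }x .
\end{equation}
In particular $\mu=\E Q<\infty$. We use resistances, driven by independent Poisson processes. Each vertex has recovery marks at rate $1$, each carrying an independent value distributed as $Q$. Each oriented edge has arrows at rate $\lambda$. A recovery mark sets $R_v$ to its value if $R_v=0$. An arrow is a contact if its tail is infected. The \emph{marks of $v$} are its recovery marks and the arrows pointing to it.

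We need estimates that hold whatever the rest of the graph does, and that multiply over disjoint sets. Following the idea of certifying unlikely events by supermartingales \cite{SV}, call an event \emph{$p$-small on a vertex set $H$} if there is a nonnegative supermartingale $Z$ of locally finite variation such that $Z_0\le p$, $Z$ jumps only at marks of $H$, and $Z$ reaches $[1,\infty)$ on the event. Such an event has probability at most $p$. It is enough to construct $Z$ from a stopping time $s$ onward with $Z_s\le p$, since we can use $p$ before $s$ and $Z+p-Z_s$ afterwards. Three rules will be used.

\begin{itemize}
\item[(S1)] If events are $p_i$-small on $H$, the event that at least $r$ of them occur is $(\sum_ip_i)/r$-small on $H$. To see this, stop each supermartingale when it reaches $[1,\infty)$, and add.
\item[(S2)] If events are $p_i$-small on disjoint sets, their intersection is $\prod_ip_i$-small on the union. Indeed, two of the stopped supermartingales have no common jumps. Hence $d(ZZ')=Z_-dZ'+Z'_-dZ$, and their product is a nonnegative local supermartingale, thus a supermartingale.
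\item[(S3)] Suppose an event is determined by the past at a stopping time and by the marks of $H$ in a bounded interval after it. If its conditional probability given that past is at most $p$, it is $p$-small on $H$. Here we use its conditional probability martingale, which is an integral against the compensated marks of $H$.
\end{itemize}

For an interval $J$ between stopping times, let $I_v$ be the time in $J$ during which $v$ is infected. Let $E_v$ be the time in $J$ during which $v$ has an infected neighbor. Below, $L$ is a positive integer.

\begin{lemma}\label{l:push}
There are $c\in(0,1/2]$ and $A\ge1$, depending only on the profile and on $\min(\lambda,1)$, for which the event
\[
R_v\le L\text{ throughout }J\quad\text{and}\quad I_v<cE_v-AL
\]
is $\psi(L)^{-3}$-small on $\{v\}$. On this event we call $v$ \emph{$L$-exceptional in $J$}.
\end{lemma}

\begin{proof}
Fix $\gamma_0>0$ with $(1-\gamma_0)\alpha_0>1$, and put $\theta=\gamma_0\Lambda(L)/L\le\Lambda(1)$. By concavity, $\theta x\le\gamma_0\Lambda(x)$ for $x\le L$. Hence
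\begin{equation}\label{e:mgf}
\E e^{\theta\min(Q,L)}-1=(e^\theta-1)\sum_{x=0}^{L-1}e^{\theta x}\bar F(x)\le C_1\theta ,
\end{equation}
with $C_1$ independent of $L$. Also $\lambda(1-e^{-\theta})\ge\lambda'\theta$, where $\lambda'=\min(\lambda,1)(1-h_0)$. Let $c=\min(1/2,\lambda'/(C_1+1))$. With $I_v$ and $E_v$ accumulated up to the current time, consider
\[
\exp\big(\theta[R_v+(C_1+1)(cE_v-I_v)]\big),
\]
set to zero once $R_v>L$. The two inequalities above show that it has nonpositive drift, both when $v$ is infected and when $v$ is healthy. It starts at most at $\psi(L)^{\gamma_0}$, and on the event it reaches $\psi(L)^{\gamma_0A}$. Take $A=1+3/\gamma_0$.
\end{proof}

Suppose $v_0,\dots,v_n$ is a path, and $v_1,\dots,v_n$ have resistance at most $L$ throughout $J$ and are not $L$-exceptional. Since $E_{v_i}\ge I_{v_{i-1}}$, we get
\begin{equation}\label{e:chain}
I_{v_n}\ge c^nE_{v_1}-2AL\ge c^nI_{v_0}-2AL .
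\end{equation}

A vertex set $H$ is \emph{empty} when none of its vertices is infected. Its \emph{clock} runs only while it is not empty. Suppose some states of $H$ are declared \emph{clean}, including all states with every resistance at most $L$. Fix $W\ge1$. We say that $H$ \emph{fails from $s$ within $V$} if it becomes empty at a time $t>s$, is clean throughout $[s,t]$, and its clock advances by an amount in $[2W,V]$ during $[s,t]$. For the constant time $s=0$ we replace $[2W,V]$ by $[0,V]$.

We call $H$ an \emph{$(L,W)$-reservoir} if failure within $3W$ from any stopping time is $1/\psi(L)$-small on $H$. By restarting whenever the clock has advanced by $W$, we see that for $V\ge1$,
\begin{equation}\label{e:fail}
\text{failure within $V$ is $V/\psi(L)$-small on $H$.}
\end{equation}
Thus a reservoir that has been nonempty for a total time $2W$ is likely to sustain itself for much longer, as long as it stays clean.

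Let $H_0$ be a star with $K$ leaves, rooted at its center. Let $H_k$ consist of a new root joined to the roots of $b_k$ copies of $H_{k-1}$. Its \emph{core} is the set of vertices that are not leaves. Declare $H_k$ clean, for the parameter $L$, if every core resistance is at most $L$ and each star has at most $2^{-k-1}K$ leaves of resistance above $L$. The next two lemmas hold for any copy of these trees in any finite graph, induced or not.

\begin{lemma}\label{l:star}
There is an integer $C_2$, depending on $\lambda$ and the profile, such that for large $L$ the star with $K=C_2L$ leaves is an $(L,W)$-reservoir with $W=8AL/c^2$.
\end{lemma}

\begin{proof}
Let $o$ be the center, and suppose the star fails from $s$ at time $t$. We show that one of a few small events occurs.

\emph{Ignition.} Let $\sigma$ be the first time, at or after $s$, when at least $c^2K/16$ leaves are infected. For $s=0$ we have $\sigma=0$. Otherwise let $J$ cover the first $W$ units of the clock after $s$. Call a leaf spoiled if it draws a value above $L$ in $J$ or is $L$-exceptional in $J$. The number of such draws, plus $1/\psi(L)$ times the remaining clock time, is a supermartingale. So being spoiled is $p$-small on the leaf, with $p=W/\psi(L)+\psi(L)^{-3}\to0$. By (S1) and (S2), the event that at least $K/4$ leaves are spoiled is $2^Kp^{K/4}$-small, hence $e^{-K}$-small.

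Exclude this event, and the event that $o$ is $L$-exceptional. Since $I_o+E_o\ge W$, we have $I_o\ge cW/2-AL$. At least $K/4$ leaves start with resistance at most $L$ and are unspoiled. Each of them has $I_v\ge c^2W/2-2AL=c^2W/4$. Averaging over the clock shows that $\sigma\in J$.

\emph{Maintenance.} Put $q=e^{-1-\mu/\lambda}$ and $\delta=qc^2/64$. Let $\sigma'$ be the first time after $\sigma$ when fewer than $\delta K$ leaves are infected. Failure implies $\sigma'\le\min(t,\sigma+3W)$.

Consider a leaf $v$ that is infected at $\sigma$. A later recovery mark at $v$ with value $j$ \emph{covers} the time until the $j$th subsequent arrow from $o$ to $v$. Call $v$ \emph{ready at $n$} if no point of $[\sigma+n,\sigma+n+1]$ is covered. Given the arrows, the number of marks that cover some point of this interval is Poisson. Its unconditional mean is at most $1+\mu/\lambda$. By Jensen's inequality, $v$ is ready with probability at least $q$, independently of the other leaves. By (S3) and Chernoff's bound, the event that fewer than $2\delta K$ leaves are ready at some integer $n\le3W$ is $(3W+1)e^{-\delta K/2}$-small. Exclude it.

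Starting at $\sigma$, let $X$ count the arrows from $o$ to the leaves while $o$ is healthy. Let $X'$ count the contacts received by $o$ while it is healthy. A ready leaf that has received none of the arrows counted by $X$ is infected. Hence $X>\delta K$ at time $\sigma'$.

While $o$ is healthy before $\sigma'$, $X$ grows at rate $\lambda K$ and $X'$ at rate at least $\lambda\delta K$. So $\exp(\delta X/4-X')$, stopped at $\sigma'$, is a supermartingale. Outside an $e^{-\delta^2K/8}$-small event, $X'\ge\delta^2K/8$ at $\sigma'$.

Since $R_o\le L$ on $[s,t]$, the values of the recovery marks of $o$ in $[\sigma,\sigma+3W]$, each truncated at $L$, must then add up to at least $\delta^2K/8-L$. By \eqref{e:mgf} and (S3), this event is small with bound
\[
\exp\big(-\theta[\delta^2K/8-L-3C_1W]\big).
\]
Recall that $\theta L=\gamma_0\Lambda(L)$ and $\Lambda(L)\le\Lambda(1)L$. For large $C_2$ and $L$, each of the five bounds is at most $\psi(L)^{-2}$, and their sum is at most $1/\psi(L)$.
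\end{proof}

\begin{lemma}\label{l:step}
Let $k\ge1$, and let $H_{k-1}$ be an $(L',W')$-reservoir. Given $L$, put $b_k=\lceil\Lambda(L)\rceil+1$. Let $n$ be the size of the core of $H_k$, and put $W=4Anc^{-2k-2}L$. If
\begin{equation}\label{e:step}
\max(L',W')\le L\quad\text{and}\quad 2^{k+6}nW\le\psi(L'),
\end{equation}
then $H_k$ is an $(L,W)$-reservoir.
\end{lemma}

\begin{proof}
Suppose $H_k$ fails from $s$ at time $t$, with clock advance in $[2W,3W]$. Let $J_1=[s,s_1]$ and $J_2=[s_1,s_2]$ be the first two periods of $W$ units of its clock. Exclude the event that a core vertex is $L$-exceptional in $J_1$ or $J_2$. This event is small with bound $2n\psi(L)^{-3}\le1/(2\psi(L))$.

Call a vertex spoiled if it draws a value above $L'$ within $3W$ units of this clock, or is $L$-exceptional in $J_1$. As before, this is $4W/\psi(L')$-small on the vertex. Call a copy of $H_{k-1}$ \emph{bad} if one of its core vertices is spoiled, or one of its stars has more than $2^{-k-1}K$ spoiled leaves, or it fails from $s_1$ within $3W$. By (S1), \eqref{e:fail} and \eqref{e:step}, being bad is small on the copy, with bound
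\[
\big(4n(1+2^{k+1})+3\big)\frac{W}{\psi(L')}\le\frac14 .
\]
By (S2), the event that all copies are bad is small with bound $4^{-b_k}\le1/(2\psi(L))$. It remains to show that a copy which is not bad cannot be empty at $t$.

Every vertex of $H_k$ has a neighbor in the core. So in each of $J_1$ and $J_2$, some core vertex has $E_v\ge W/n$. The core has diameter $2k$. By \eqref{e:chain}, every core vertex has $I_v\ge2AL$ in each interval. In $J_1$, the same holds for every unspoiled leaf whose resistance at $s$ is at most $L$.

An unspoiled vertex that is infected at some time in $J_1$ has resistance at most $L'$ on $[s_1,t]$. In a copy that is not bad, this covers the core, and all but $2^{-k-1}K+2^{-k-1}K=2^{-k}K$ leaves of each star. The copy is therefore clean on $[s_1,t]$ for the parameter $L'$. Its own clock advances by at least $2AL\ge2W'$ in $J_2$, and by at most $3W$ in $[s_1,t]$. Since it does not fail, it is not empty at $t$.

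For $s=0$ use the same argument with $s_1=0$. All resistances start at zero, so the two preliminary periods are not needed.
\end{proof}

\subsection{Persistence in the Network}

Over an exponentially long time, vertices draw exponentially large resistances. The next lemma controls these on all scales at once. Fix $a>1$ and $\nu>0$ with $a(1+3\nu)\le\alpha_0$.

\begin{lemma}\label{l:net}
There are $\delta,\varepsilon_0>0$ and $L_*$, depending only on the profile and on $\min(\lambda,1)$, with the following property. Let $L\ge L_*$ and $W\le L^a$. Suppose a graph contains $M$ disjoint connected sets, called units, such that:
\begin{itemize}
\item[(i)] each unit has at most $\psi(L)^{\varepsilon_0}$ vertices, induces a subgraph of diameter at most $\varepsilon_0\Lambda(L)$, and contains an $(L,W)$-reservoir;
\item[(ii)] any two disjoint families of at least $\delta M$ units are joined by an edge.
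\end{itemize}
Then, with probability tending to one as $M\to\infty$, at least $M/2$ vertices are infected at every time in $[0,e^M]$.
\end{lemma}

\begin{proof}
Choose $\vartheta\in(0,1)$ with $(1+\vartheta)(1/a+\vartheta)+\vartheta\le1$. Put $\chi=1+1/\vartheta$, $\delta=\min(1/12,1/(2\chi+3))$ and $m=\delta M$.

\emph{Step 1: expansion.} We use a standard pruning argument (see \cite{Kr}) on the graph of units. Let $\partial Y$ denote the outer vertex boundary of $Y$. Take a largest set $Y$ with $|Y|\le2m$ and $|\partial Y|\le\chi|Y|$. At least $m$ units lie outside $Y\cup\partial Y$, so (ii) gives $|Y|<m$. Discard $Y$. By maximality, every remaining set $Y'$ of size at most $m$ has $|\partial Y'|\ge\chi|Y'|$ among the remaining units. From now on we consider only these units.

Let $S$ and $X$ be disjoint families with $|X|\ge m$. Let $Y_r$ be the set of units outside $S$ that cannot be reached from $X$ in at most $r$ steps avoiding $S$. Then $|Y_1|<m$ by (ii), and $\partial Y_{r+1}\subset S\cup Y_r$. Hence $\chi|Y_{r+1}|\le|S|+|Y_r|$, and
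\begin{equation}\label{e:reach}
|S\cup Y_r|\le(1+\vartheta)|S|+2^{1-r}m .
\end{equation}

\emph{Step 2: few defects.} Put $L_0=L$, $L_1=\lceil\psi(L)^{1/(1+3\nu)}\rceil$, and $L_{j+1}=\lceil L_j^a\rceil$ for $j\ge1$. Then $L_1\ge L^a\ge W$. Put $V_j=L_{j+1}^{1+\nu}$, so that $V_j/\psi(L_j)\le2L_{j+1}^{-2\nu}$ for large $L$.

Let $J_{ji}=[iV_j,(i+1)V_j]$ for $i\ge0$. Call a unit \emph{$(j,i)$-defective} if one of its vertices is $L_{j+1}$-exceptional in $J_{ji}$, or has a recovery mark of value above $L_j$ in $J_{ji}\cup J_{j,i+1}$. For $j=0$, call it defective also if its reservoir fails from $iV_0$ within $2V_0$.

For small $\varepsilon_0$ and large $L$, being defective is $L_{j+1}^{-\nu}$-small on the unit. Put $x=\lceil\vartheta ma^{-j}\rceil$, and note that $\log L_{j+1}\ge a^j\log L_1$. By (S2), the probability of $x$ or more defective units is at most
\[
\binom Mx L_{j+1}^{-\nu x}\le\Big(\frac{e\,a^j}{\vartheta\delta}L_{j+1}^{-\nu}\Big)^x\le L_{j+1}^{-\nu x/2}\le e^{-3M}.
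\]
We may therefore assume that at most $\vartheta ma^{-j}$ units are $(j,i)$-defective, for all $j<M$ and $iV_j\le e^M$. For large $M$ we have $L_M\ge e^{3M}$. So we may also assume that no vertex of a unit draws a value above $L_M$ by time $e^M$.

\emph{Step 3: descending the scales.} Let $t_*$ be the first time when fewer than $M/2$ units are nonempty. Let $B_j(t)$ be the family of units that contain a resistance above $L_j$ at time $t$. We claim that
\begin{equation}\label{e:B}
|B_j(t)|\le ma^{-j}\qquad(0\le j\le M,\ t\le t_*\wedge e^M).
\end{equation}
This holds for $j=M$. Assume it for $j+1$. If $t\le V_j$, every unit of $B_j(t)$ is $(j,0)$-defective. Otherwise choose $i$ with $t\in J_{j,i+1}$. Let $S$ consist of $B_{j+1}(iV_j)$ and the $(j,i)$-defective units. Then $|S|\le(1/a+\vartheta)ma^{-j}\le m$.

At least $M/2$ units are nonempty at each time before $t_*$. So at least $M/4$ units are nonempty during at least a quarter of $J_{ji}$. Let $X$ consist of those outside $S$. Then $|X|\ge m$, and each unit of $X$ has a vertex with $I_v\ge V_j/(4\psi(L)^{\varepsilon_0})$.

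Choose $r=O(j+1)$ with $2^{1-r}\le\vartheta a^{-j}$. Every vertex of a unit outside $S\cup Y_r$ is joined to such a vertex by a path of length at most $(r+1)(\varepsilon_0\Lambda(L)+1)$, through units outside $S$. For small $\varepsilon_0$ and large $L$, uniformly in $j$, inequality \eqref{e:chain} gives
\begin{equation}\label{e:I}
I_v\ge\tfrac14L_{j+1}^{1+\nu/2}-2AL_{j+1}\ge2L_{j+1}.
\end{equation}
Each of these vertices is thus infected at some time in $J_{ji}$, and its later draws up to time $t$ are at most $L_j$. Hence $B_j(t)\subset S\cup Y_r$. By \eqref{e:reach} and the choice of $\vartheta$, we have $|S\cup Y_r|\le ma^{-j}$. This proves \eqref{e:B}.

\emph{Step 4: conclusion.} Suppose $t_*\le e^M$. If $t_*\le V_0$, every unit that is not $(0,0)$-defective is nonempty at $t_*$. Otherwise apply Step 3 with $j=0$ and $t=t_*$. In a unit outside $S\cup Y_r\cup B_0(iV_0)$, the reservoir is clean on $[iV_0,t_*]$. By \eqref{e:I}, its clock advances by at least $2W$. It does not fail, so it is nonempty at $t_*$. In both cases at least $M-3m>M/2$ units are nonempty at $t_*$, a contradiction.
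\end{proof}

We next look for units in $G_N$. Say that a rooted tree $H$ has \emph{price} $P\ge2$ if some adaptive exploration from a half-edge, using at most $P$ pairings, finds a copy of $H$ with probability at least $1/P$ in the Galton--Watson tree with offspring $\xi$. The copy must be rooted at the first vertex reached.

\begin{lemma}\label{l:embed}
For each $\delta>0$ there is $C$, depending only on $\delta$ and the law of $D$, with the following property. If $H$ has price $P$, then w.h.p.\ $G_N$ contains $M\ge N/P^C$ disjoint connected sets that satisfy (ii) of Lemma~\ref{l:net}. Each contains a copy of $H$, has between $2$ and $P^C$ vertices, and induces a subgraph of diameter at most $C\log P$.
\end{lemma}

\begin{proof}
Condition on the degrees. W.h.p.\ $\sum_iD_i\asymp N$, $\sum_iD_i^{1+\zeta}\le CN$, and the empirical excess degree law is within $o(1)$ of that of $\xi$ in total variation. We shall first make at most $xN$ pairings. By H\"older's inequality, the vertices they touch have total degree at most $Cx^{\zeta/(1+\zeta)}N$.

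Given a small constant $\varepsilon>0$, take $x=P^{-C_3}$ with $C_3$ large. Then each pairing, given the past, reaches an untouched vertex whose number of further half-edges is distributed as $\xi$, up to an error $\varepsilon/P^2$ in total variation.

Fix $\Delta_0$ with $\E\min(\xi,\Delta_0)>1$, and put $J=\lceil P^{C_4}\rceil$. A \emph{trial} pairs a half-edge of an untouched vertex, and requires a new vertex with at least two further half-edges. From the first of these it searches for $H$. From the second it grows a tree, one generation at a time. It keeps at most $\Delta_0$ half-edges at each new vertex, and none when it meets a touched vertex. The trial succeeds if $H$ is found and one of the first $C\log J$ generations has at least $J$ half-edges. It then stops, and $J$ of these half-edges are left unpaired as \emph{ports}.

For small $\varepsilon$, the growth dominates a fixed supercritical branching process with bounded offspring. We may disregard pairings between two half-edges of the same trial, which have probability $O(1/N)$, by counting them as failures. By the second moment method, the growth succeeds with probability bounded below. So a trial succeeds with conditional probability at least $c'/P$, where $c'>0$ depends only on $D$. It uses at most $B=1+P+CJ\log J$ pairings.

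Run $\lfloor xN/B\rfloor$ trials. W.h.p.\ at least $2M$ succeed, where $M=\lfloor c'xN/(4PB)\rfloor$. Keep the first $2M$ successful trees. Each pairing hits one of their ports with probability at most $CMJ/N$. Since $x$ is small, w.h.p.\ at most $MJ/2$ ports are lost. Choose $M$ trees that retain at least $J/2$ ports each.

Now pair the remaining half-edges. For two given disjoint families of at least $\delta M$ trees, pair the ports of the first family one at a time. The probability that none meets the second family is at most $\exp(-\delta^2M^2J^2/(CN))$. This is at most $8^{-M}$ when $C_4$ is large. There are at most $4^M$ pairs of families.
\end{proof}

\begin{theorem}\label{t:end}
Assume \eqref{e:stand} and \eqref{e:M}.
\begin{itemize}
\item[(a)] All sufficiently large $\lambda$ are endemic.
\item[(b)] A rate $\lambda$ is endemic if there are trees that are $(L,W)$-reservoirs in every graph containing them, with $W\le L^a$ and price $P$, for which $\Lambda(L)/\log P$ is arbitrarily large.
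\item[(c)] If $\limsup_k\Lambda(k)/\Gamma(k)=\infty$, the threshold vanishes.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from Lemmas~\ref{l:net} and \ref{l:embed}.

For (a), apply Lemma~\ref{l:embed} to the one-vertex tree. Fix $L\ge L_*$ so large that the resulting units meet the size and diameter bounds of Lemma~\ref{l:net} for all $\lambda\ge1$. Declare a unit $U$ clean if all its resistances are at most $L$. When exactly one vertex of $U$ is infected, $\sum_{v\in U}R_v$ is lowered at rate at least $\lambda$. So the number of times $U$ has become empty, plus
\[
\lambda^{-1}\Big(\sum_{v\in U}R_v+\mu|U|\,(3L-\text{elapsed clock time})\Big),
\]
is a supermartingale until the clock reaches $3L$. From a clean state it starts below $1/\psi(L)$ if $\lambda$ is large. Thus $U$ is itself an $(L,L)$-reservoir.

For (c), use Lemma~\ref{l:star} with $L=\lfloor k/C_2\rfloor$. This star has price $2(k+1)e^{\Gamma(k)}$. Its logarithm is $O(\Gamma(k))$, because $\E\xi^\zeta<\infty$. By concavity, $\Lambda(L)\ge\Lambda(k)/(2C_2)$ for large $k$. Now apply (b).
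\end{proof}

\subsection{Criteria for a Positive Threshold}

When a single star is not enough, we iterate Lemma~\ref{l:step}. Fix $\lambda>0$. Suppose that \eqref{e:M} holds and that $\Lambda(x)\le(\log x)^C$ for large $x$. Start from the star of Lemma~\ref{l:star} with a large parameter $L_0$, and put
\[
L_k=\big\lfloor\psi(L_{k-1})\,e^{-\sqrt{\Lambda(L_{k-1})}}\big\rfloor,\qquad y_k=\log L_k .
\]
By \eqref{e:M}, $y_k$ grows at least geometrically. Hence $k=O(\log y_k)$ and $\log b_k=O(\log y_k)$. The logarithm of the core size and $\log(W_k/L_k)$ are then $O(\log^2y_k)$, which is $o(\sqrt{y_k})$. So if $L_0$ is large, \eqref{e:step} holds at every stage, and $H_k$ is an $(L_k,W_k)$-reservoir with $W_k\le L_k^a$.

To bound its price, let $\Gamma_*$ satisfy $\Gamma_*(d)\ge\max(\Gamma(d),\alpha_1\log d)$ for large $d$, where $\alpha_1>1$. Put
\[
d_0=K=C_2L_0,\qquad d_k=\big\lceil4b_ke^{\Gamma_*(d_{k-1})}\big\rceil,\qquad z_k=\log d_k .
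\]
To search for $H_k$, make one pairing and require at least $d_k$ further half-edges. For $k=0$, pair $d_0$ of them. For $k\ge1$, search for $H_{k-1}$ from $d_k$ of them. By induction the search succeeds with probability at least $\frac12e^{-\Gamma(d_k)}$, since a binomial variable with mean at least $2b_k$ is at least $b_k$ with probability at least $\frac12$. It uses at most $\prod_{i\le k}(1+d_i)$ pairings.

The sequence $z_k$ grows at least geometrically, so $H_k$ has a price with $\log P=O(z_{k+1})$. Also $\Lambda(L_k)\ge y_{k+1}$. By Theorem~\ref{t:end}(b),
\begin{equation}\label{e:goal}
\lambda\text{ is endemic if }z_k/y_k\to0 .
\end{equation}
The two sequences satisfy
\begin{equation}\label{e:rec}
y_{k+1}=\Lambda(L_k)-O\big(\sqrt{\Lambda(L_k)}\big),\qquad z_{k+1}=\Gamma_*(d_k)+O(\log y_{k+1}).
\end{equation}

\begin{theorem}\label{t:tail}
Assume \eqref{e:stand}. Let the profile be regular of index $\alpha\in(1,\infty]$, and let $0<\zeta<1$.
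\begin{itemize}
\item[(a)] If $\Pr[\xi\ge k]\le\Pr[Q>k^{1+\zeta}]$ for all large $k$, the threshold is positive.
\item[(b)] If $\Pr[\xi\ge k]\ge\Pr[Q>k^{1-\zeta}]$ for all large $k$, the threshold vanishes.
\end{itemize}
\end{theorem}

\begin{proof}
Regularity implies \eqref{e:M}, and also
\begin{equation}\label{e:reg}
\frac{\Lambda(x')}{\Lambda(x)}\le(1+o(1))\frac{\log x'}{\log x}\qquad(x\ge x'\to\infty).
\end{equation}

(a) By \eqref{e:reg}, $\Pr[\xi\ge k]\le\psi(k)^{-1-\zeta/2}$ for large $k$. Hence
\[
\E\psi(\xi)\le C+\sum_{k\ge1}\big(\psi(k)-\psi(k-1)\big)\psi(k)^{-1-\zeta/2}<\infty .
\]
By \eqref{e:M} this gives $\E D^{1+\alpha_0}<\infty$, so Theorem~\ref{t:mom} applies.

(b) Decrease $\zeta$ so that $(1-\zeta)\alpha_0>1$, and take $\Gamma_*(d)=\Lambda(d^{1-\zeta})$. By Theorem~\ref{t:end}(c), we may assume $\Lambda(k)\le C\Gamma(k)\le C\Lambda(k^{1-\zeta})$ for large $k$. Iterating this inequality gives $\Lambda(x)\le(\log x)^C$, so the construction above is available.

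Put $t_k=z_k/y_k$. As $L_0\to\infty$, we have $t_0\to1$. Whenever $(1-\zeta)t_k\le1$, equations \eqref{e:rec} and \eqref{e:reg} give, for large $L_0$,
\[
t_{k+1}\le(1-\zeta/2)\,t_k+y_{k+1}^{-1/2}.
\]
The condition $(1-\zeta)t_k\le1$ is therefore preserved, and $t_k\to0$. Apply \eqref{e:goal}.
\end{proof}

\begin{theorem}\label{t:exact}
Assume \eqref{e:stand}.
\begin{itemize}
\item[(a)] Let $h_n\asymp n^{-\gamma}$ with $0\le\gamma<1$. The threshold is positive if $\E\exp(\varepsilon D^{1-\gamma})<\infty$ for some $\varepsilon>0$, and vanishes otherwise.
\item[(b)] Let $\Pr[Q>k]\asymp k^{-\alpha}$ with $\alpha>1$, and let $\Pr[\xi\ge k]\asymp k^{-\alpha+\varphi(k)}$, where $\varphi$ is nonnegative and nonincreasing on $[1,\infty)$. The threshold is positive if
\begin{equation}\label{e:series}
\sum_{k\ge2}\frac{\varphi(k)}{k\log k}<\infty,
\end{equation}
and vanishes otherwise.
\end{itemize}
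\end{theorem}

\begin{proof}
(a) Here $\Lambda(k)\asymp k^{1-\gamma}$. If the moment is finite, Theorem~\ref{t:mom} applies with a sufficiently small $\varepsilon$. If all these moments are infinite, then $\liminf_k\Gamma(k)/k^{1-\gamma}=0$, and Theorem~\ref{t:end}(c) applies.

(b) By monotonicity, \eqref{e:series} is equivalent to $\int^\infty\varphi(e^y)\,dy/y<\infty$. For any $C>0$, it is also equivalent to $\sum_k\varphi(\exp(C\alpha^k))<\infty$.

\emph{Divergence.} Replace $\varphi$ by $\min(\varphi,(\alpha-1)/2)$, which preserves divergence. Take $\Gamma_*(d)=(\alpha-\varphi(d))\log d+C$. Since $\Lambda(x)=\alpha\log x+O(1)$, equation \eqref{e:rec} gives $y_k\asymp\alpha^k$ and
\[
z_{k+1}=\alpha z_k\Big(1-\frac{\varphi(d_k)}\alpha+O\Big(\frac{k+1}{z_k}\Big)\Big).
\]
The error terms are summable, because $z_k$ grows geometrically. Hence $z_k\le C\alpha^k$, and so $\sum_k\varphi(d_k)=\infty$. It follows that $z_k/\alpha^k\to0$, and \eqref{e:goal} applies.

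\emph{Convergence.} Now $\varphi\to0$, so $D$ has a moment of order greater than two. We construct a function $u$ for Lemma~\ref{l:gauge}. Put $\varphi_*(y)=\varphi(e^{y/4})+y^{-1/2}$ and $c_\alpha=\alpha\log\alpha-\alpha+1>0$. Define $U$ on $\mathbb R$ by $U(0)=0$ and
\[
U'(y)=1-\frac1{c_\alpha}\int_{y_*}^{\max(y,y_*)}\varphi_*(z/\alpha)\,\frac{dz}z .
\]
Choose $y_*>0$ so large that $U'\ge1/2$. Let $u(x)=e^{U(\log x)}$, with $u(0)=0$. Then $U$ is concave, $u(x)/x$ is nonincreasing, and $u(tx)\le t^{1/2}u(x)$ for $t\le1$. For $y\ge y_*$, the inequality $U(y)\ge yU'(y)$ gives
\begin{equation}\label{e:U}
\alpha U(y)-U(\alpha y)\ge\int_y^{\alpha y}\big(U'(y)-U'(z)\big)dz\ge\frac{\varphi_*(y)}{c_\alpha}\int_y^{\alpha y}\log\frac zy\,dz=y\varphi_*(y).
\end{equation}

The ratio $\bar F(2n)/\bar F(n)$ is bounded below and is at most $(1-h_{2n})^n$. Hence $h_n\le C/n$. So \eqref{e:tan} gives $\Phi\le Cs^\alpha\prod_i(1+Cm_i/s)$ for every real $s\ge1$. Using first the concavity of $U$ with $s^\alpha\ge s$, and then the monotonicity of $u(x)/x$, we obtain
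\[
u(\Phi)\le Cu(s^\alpha)\prod_{i=1}^k\frac{u(s+Cm_i)}{u(s)}\le Cu(s^\alpha)\prod_{i=1}^k\Big(1+\frac{Cu(m_i)}{u(s)}\Big).
\]
For $k\ge1$ choose $s$ with $u(s)=k$, so that $k\le s\le k^2$. If the $m_i$ are independent with $\E u(m_i)\le1$, the last product has mean at most $e^C$. By \eqref{e:U} with $y=\log s$, for large $k$,
\[
\E u(\Phi)\le\Theta(k):=Ck^{\alpha-\varphi(\sqrt k)}e^{-\sqrt{\log k}} .
\]
This function is eventually increasing, and we extend it by a constant for small $k$, enlarging $C$ if necessary. Finally,
\[
\E\Theta(\xi)\le C+\sum_{j\ge1}\Theta(2^{j+1})\Pr[\xi\ge2^j]\le C+C\sum_{j\ge1}e^{-\sqrt{j\log2}}<\infty .
\]
Lemma~\ref{l:gauge} completes the proof.
\end{proof}

\section{Examples}\label{s:ex}

Condition \eqref{e:stand} is assumed in each example.

\begin{example}
The SAIS model with $\beta_a>0$ and fixed ratios $\beta_0:\kappa:\beta_a$ is the case $\gamma=0$ of Theorem~\ref{t:exact}(a). Its threshold is positive exactly when $D$ has an exponential moment, as one expects from \cite{BNNS} by comparison with two SIS processes. If $h_n\asymp n^{-1/2}$, a finite moment $\E e^{\varepsilon\sqrt D}$ is necessary and sufficient.
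\end{example}

\begin{example}
Let $h_n=h_0/(1+n/n_0)$, so that $n_0$ escaped contacts halve the risk. Then $\Pr[Q>k]\asymp k^{-\alpha}$ with $\alpha=h_0n_0$. Let $\Pr[D=k]\asymp k^{-\tau}$ with $\tau>2$. If $\alpha<1$, every rate is subcritical. If $1<\alpha\le\tau-2$, small rates are subcritical and large rates are endemic. If $\alpha>\max(1,\tau-2)$, every rate is endemic.
\end{example}

\begin{example}
Consider log-normal tails, with a regular profile, $\Lambda(k)\sim A_1\log^2k$ and $\Gamma(k)\sim A_2\log^2k$, where $A_1,A_2>0$. By Theorem~\ref{t:tail}, the threshold is positive if $A_1<A_2$ and vanishes if $A_1>A_2$.
\end{example}

\begin{example}
In Theorem~\ref{t:exact}(b), let $\varphi(k)=(\log\log k)^{-s}$ for large $k$, with $s>0$. The threshold is positive if $s>1$ and vanishes if $s\le1$. All these networks have the same power-law exponent, and all have $\E\psi(\varepsilon\xi)=\infty$ for every $\varepsilon>0$. The condition of Theorem~\ref{t:mom} is therefore not necessary.
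\end{example}

\section{Conclusion}

Mean-field theory measures alertness by the mean number of contacts needed for reinfection. For the exact process on sparse random networks, and for regular profiles of index greater than one, the existence of a threshold depends on how the tail of this number compares with the tail of the degree of a neighbor. A single alert state with positive residual risk cannot restore a threshold on a scale-free network. Caution that keeps growing with exposure can, and Theorems~\ref{t:tail} and \ref{t:exact} say how fast it must grow.

Several questions remain open. We have not shown that a single critical rate separates the subcritical and endemic rates, and we have not optimized the polynomial bound on the extinction time. Persistence is proved only from the fully infected state. The boundary case $\alpha=1$ with $\tau\le3$ is not covered.

\begin{thebibliography}{99}
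\bibitem{FSJ} S. Funk, M. Salath\'e, and V. A. A. Jansen, ``Modelling the influence of human behaviour on the spread of infectious diseases: a review,'' \emph{J. R. Soc. Interface}, vol. 7, 2010.
\bibitem{PV} R. Pastor-Satorras and A. Vespignani, ``Epidemic dynamics and endemic states in complex networks,'' \emph{Phys. Rev. E}, vol. 63, 066117, 2001.
\bibitem{CD} S. Chatterjee and R. Durrett, ``Contact processes on random graphs with power law degree distributions have critical value 0,'' \emph{Ann. Probab.}, vol. 37, 2009.
\bibitem{HD} X. Huang and R. Durrett, ``The contact process on random graphs and Galton--Watson trees,'' \emph{ALEA}, vol. 17, 2020.
\bibitem{BNNS} S. Bhamidi, D. Nam, O. Nguyen, and A. Sly, ``Survival and extinction of epidemics on random graphs with general degree,'' \emph{Ann. Probab.}, vol. 49, 2021.
\bibitem{SS} F. Darabi Sahneh and C. Scoglio, ``Epidemic spread in human networks,'' arXiv:1107.2464, 2011.
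\bibitem{JKS} D. Juher, I. Z. Kiss, and J. Salda\~na, ``Analysis of an epidemic model with awareness decay on regular random networks,'' arXiv:1406.3075, 2014.
\bibitem{BLS} F. Bagnoli, P. Li\`o, and L. Sguanci, ``Risk perception in epidemic modeling,'' \emph{Phys. Rev. E}, vol. 76, 2007.
\bibitem{CSW} S. Chatterjee, D. Sivakoff, and M. Wascher, ``The effect of avoiding known infected neighbors on the persistence of a recurring infection process,'' \emph{Electron. J. Probab.}, vol. 27, 2022.
\bibitem{CSW2} S. Chatterjee, D. Sivakoff, and M. Wascher, ``The effects of individual versus community-driven isolation protocols on SIS epidemic persistence,'' preprint, 2025.
\bibitem{BKV} Z. Bartha, J. Komj\'athy, and D. Valesin, ``Degree-penalized contact processes,'' arXiv:2310.07040, 2023.
\bibitem{HDM} Z. He, S. Dhara, and D. Mukherjee, ``Waning immunity fails to restore a positive epidemic threshold on power-law networks,'' arXiv:2604.24684, 2026.
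\bibitem{GKK} A. G\"obel, N. Klodt, and M. S. Krejca, ``Reemergence of the epidemic threshold in SIRS infections on connected stars,'' arXiv:2605.19835, 2026.
\bibitem{LN} P. Lam and O. Nguyen, ``Supercriticality of the SIRS on random networks,'' arXiv:2604.28150, 2026.
\bibitem{W} D. Weitz, ``Counting independent sets up to the tree threshold,'' in \emph{Proc. 38th ACM Symposium on Theory of Computing}, 2006.
\bibitem{Se} T. Sellke, ``On the asymptotic distribution of the size of a stochastic epidemic,'' \emph{J. Appl. Probab.}, vol. 20, 1983.
\bibitem{SV} G. Shafer and V. Vovk, \emph{Game-Theoretic Foundations for Probability and Finance}. Wiley, 2019.
\bibitem{Kr} M. Krivelevich, ``Expanders -- how to find them, and what to find in them,'' in \emph{Surveys in Combinatorics 2019}. Cambridge Univ. Press, 2019.
\end{thebibliography}

\end{document}
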